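# Adaptive NOMA/OMA Beyond Two Clients: Switching Structure at High SNR, a Three-Client Counterexample, and an Approximation Scheme for Fixed Rate and Coverage

Claude

*Autonomous unpublished manuscript*

**Abstract.** A base station sends status updates to $N$ clients over Rayleigh fading channels. In each slot it chooses which packets to superpose and at what powers. Wang et al. stated a switching structure for the age-optimal policy with two clients. For more clients they gave an exponential-time rule with an additive error bound for a single slot. We study general $N$. For every policy attaining the minimum in the optimality equation, a client's mean time to its next delivery is nonincreasing in its age. Suppose also that the powers lie on a finite grid that can serve all clients at once, and that the SNR exceeds an instance-dependent threshold. Then each client's success probability is nondecreasing in its age, which extends the switching structure to any $N$. A three-client example shows that the SNR condition cannot simply be removed. Finally, take continuous power, a fixed target rate, and a fixed positive lower bound on the full-power success probabilities. For every fixed $\epsilon>0$, we compute in polynomial time a policy whose long-run weighted age is within a factor $1+\epsilon$ of the optimum.

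**Index Terms:** Age of Information, non-orthogonal multiple access, Markov decision process, power allocation, approximation scheme.

## I. Introduction

The Age of Information (AoI) records how old the newest update held by a receiver is [2]. A base station (BS) that keeps several clients up to date can give a slot to one of them, which is orthogonal multiple access (OMA). It can also superpose several packets, which is non-orthogonal multiple access (NOMA). Superposition can reset several ages at once, but it makes each packet less reliable. Neither mode is always better [3].

Wang, Chen, Zhao, Li, Popovski and Vucetic [1] asked how the BS should alternate between the two modes. Their structural theorem concerns two clients and a finite power grid. It states that the optimal power split moves monotonically toward a client as that client ages.

For more clients, they maximize the expected age drop of the current slot. They solve a convex surrogate for each of the $2^N-1$ client sets, with an error of at most $e^{-2}$ times the weighted age of the set. This leaves two questions. What structure survives when $N>2$? How close can an efficiently computable policy come to the long-run optimum?

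### A. Contributions

- **Structure for any number of clients.** We consider policies obtained from the optimality equation, with continuous power or a grid fine enough to serve all clients at once. At every SNR, a client's mean delivery time is nonincreasing in its age (Theorem 1). For such a grid and SNR above an instance-dependent threshold, the policy is of switching type on the whole state space (Theorem 2).
- **A limit to this structure.** In a three-client instance, increasing only one client's age lowers its optimal success probability from above $1/4$ to below $1/100$ (Theorem 3).
- **A long-run guarantee.** For continuous power, a fixed rate, and full-power success probabilities above a fixed positive constant, we give a polynomial-time approximation scheme (Theorem 4). The number of clients, the weights and the number of superposed packets are unrestricted.

### B. Related Work

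Hsu, Modiano and Duan [4] obtained a switching structure for orthogonal scheduling when the possibility of a delivery is known before the decision. For unreliable channels and discounted costs, Chen et al. [5] proved an age threshold property for two sensors sharing one channel, and an asymptotic version for more sensors. They also report that threshold structure can fail in a wider class of scheduling problems.

The proof of [1, Theorem 2] applies a monotone-policy theorem for totally ordered states to one age at a time. In connection with another paper, [5, footnote 4] observes that this theorem does not cover multidimensional states. Our proofs do not rely on [1, Theorem 2].

To our knowledge, the best published long-run guarantee applicable to this model is a factor of two. Talak, Karaman and Modiano [6] proved that factor for stationary randomized policies under general interference constraints. Karevvanavar, Bhat and Pappas [7] obtained it for version age in uplink NOMA.

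The closest work to Theorem 4 is the approximation scheme of Kenyon, Schabanel and Young [8] for broadcasting on a constant number of reliable channels. We borrow three of its ideas: a pigeonhole partition into important, small and negligible items, cutting an optimal schedule into short blocks, and reserving a few slots for negligible items. The square-root allocation is due to Ammar and Wong [9]. The additional difficulties here are outages with feedback, continuous powers, and a number of layers that is unbounded as the SNR grows. Our existence proof uses the standard vanishing-discount method [10].

### C. Organization

Section II gives the model. Section III contains the structural results, and Section IV constructs the approximation scheme. Section V concludes. The proofs are in the appendices.

## II. System Model

We use the multi-client model of [1, Section IV]. The clients have distances $d_1\ge\dots\ge d_N>0$ and positive weights $w_i$ summing to one. Let $R>0$ be the target rate, $\tau>0$ the path loss exponent and $\rho$ the transmission SNR. Put
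$$b=2^R,\qquad c_i=(b-1)d_i^{\tau}/\rho .$$

An *action* selects clients $m_1<\dots<m_K$, where $K\ge0$, and power fractions $p_1,\dots,p_K$ with sum at most one. Packets are decoded in this order. The margins $\hat p_k=p_k-(b-1)\sum_{l>k}p_l$ must be positive. The *level* of layer $k$ is $s_k=\min_{l\le k}\hat p_l$, and client $m_k$ receives its packet with probability
$$q_{m_k}=\exp(-c_{m_k}/s_k).\tag{1}$$
Unselected clients have $q_i=0$. We write $f_i=1-q_i$. Given the action, outcomes are independent across clients and independent of the past. The BS learns them at the end of the slot.

We consider two kinds of action sets.

**Continuous power.** All actions are allowed. Since $\sum_kp_k=\sum_kb^{k-1}\hat p_k$, the attainable levels are exactly those with
$$s_1\ge\dots\ge s_K>0,\qquad \sum_{k}b^{k-1}s_k\le1.\tag{2}$$
This reformulation also appears in [1]. Deleting a layer preserves (2), and the set of success vectors is compact.

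**Regular finite sets.** A finite action set is *regular* if:

1. some action serves all clients;
2. whenever an action serves client $i$ and some others, another action serves exactly those others, each at a strictly higher level.

The *$L$-grid* consists of all actions whose power fractions are multiples of $1/L$. It always satisfies condition 2: give the powers $p_1,\dots,p_{K-1}$ to the remaining clients in order. It satisfies condition 1 for all large $L$. The two-client action set of [1] is regular whenever it contains a NOMA action.

The age $\Delta_i$ becomes $1$ after a delivery to client $i$, and otherwise increases by one. Initially $\Delta(1)=\mathbf 1$.

**Problem 1.** Over causal, possibly randomized policies, minimize
$$J(\pi)=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E\,[w\cdot\Delta(t)].$$

We denote the optimal value by $J^*$.

## III. Optimal Policy for the $N$-Client System

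### A. MDP Formulation

The state is the age vector $\Delta$, and $\Delta^+$ denotes the next state. Fix an action that serves everyone, and let $p_0>0$ be the probability that all its packets are delivered.

Let $D_i$ be the number of slots up to and including the next delivery to client $i$. For a stationary policy, write $T_i(\Delta)$ for the mean of $D_i$ from state $\Delta$. Let $e_i$ be the $i$th unit vector.

**Theorem 1.** *Let the action set be continuous or regular.*

*(a) There is a nondecreasing function $h$, with $h(\mathbf 1)=0$ and $h(\Delta)\le p_0^{-2}\,w\cdot\Delta$, such that*
$$J^*+h(\Delta)=w\cdot\Delta+\min_a\mathbb E_a\,h(\Delta^+).\tag{3}$$
*Every stationary deterministic policy $\pi^*$ attaining the minimum in all states is optimal.*

*(b) Under every such policy, $1\le T_i(\Delta)\le\Gamma:=1+2N/(p_0^2\min_jw_j)$. For all integers $z\ge1$,*
$$T_i(\Delta+ze_i)\le\frac{h(\Delta+ze_i)-h(\Delta)}{w_iz}\le T_i(\Delta).\tag{4}$$

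*Proof.* See Appendix A.

From now on, $\pi^*$ is any policy of this kind. By (4), $h$ grows linearly, so it is not bounded as stated in [1, Theorem 1].

### B. Structural Results on the Optimal Policy

**Definition 1.** A stationary deterministic policy $\pi$ is of *switching type* if $q_i(\pi(\Delta+ze_i))\ge q_i(\pi(\Delta))$ for all $\Delta$, $i$ and $z\ge1$.

With two clients, the undominated actions form a chain along which one success probability rises and the other falls. Definition 1 is then the property in [1, Theorem 2].

**Theorem 2.** *Fix $N$, $R$, $\tau$, the distances, the weights and a regular action set. There is a $\rho_0$ such that $\pi^*$ is of switching type whenever $\rho\ge\rho_0$.*

*Proof.* See Appendix B.

The threshold does not depend on the state. The theorem therefore includes states whose ages are so unequal that the BS leaves some clients unserved.

**Theorem 3.** *There is a three-client instance with the following property, both for continuous power and for every sufficiently fine $L$-grid. For all sufficiently large $n$,*
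$$q_3\big(\pi^*(n,n,14n)\big)>\tfrac14,\qquad q_3\big(\pi^*(n,n,15n)\big)<\tfrac1{100}.$$

*Proof.* See Appendix C.

This is consistent with (4). In the first state, client 3 gets an unreliable layer immediately, but after a failure it must wait for another client. In the second state, the BS clears both competitors at once and can then give client 3 a reliable slot.

## IV. Near-Optimal Policy for Multiple Clients

We count elementary real operations, including $\exp$, $\log$, rounding and uniform random draws, at unit cost.

**Theorem 4.** *Fix $R>0$, $C\ge1$ and $\epsilon>0$. For continuous power and every instance with $c_1\le C$, one can compute a randomized policy $\pi$ with*
$$J(\pi)\le(1+\epsilon)J^*.$$
*The computation consists of two linear programs of size $O(N^2)$ and $O(N)$ further operations. The policy uses $O(N)$ operations per slot. The implied constants depend only on $R$, $C$ and $\epsilon$.*

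The condition $c_1\le C$ says that every client succeeds with probability at least $e^{-C}$ when it gets the full power. Below we take $\epsilon\le1/10$ and obtain the ratio $1+O(\epsilon)$, with an absolute constant. Rescaling $\epsilon$ gives the theorem.

### A. Step 1: A Lower Bound and a Safety Rule

A *clock* of rate $\nu>0$ has a phase $U$, uniform on $[0,1)$. It ticks in slot $t\in\mathbb Z$ if $\lfloor\nu t+U\rfloor>\lfloor\nu(t-1)+U\rfloor$. Its age at time $t$ is the time since its last tick before $t$. This age exceeds $j$ with probability $(1-j\nu)^+$, so its mean is
$$\phi(\nu)=\sum_{j\ge0}(1-j\nu)^+ .$$
The function $\phi$ is convex and nonincreasing, and
$$\frac1{2\nu}\le\phi(\nu)\le\frac1{2\nu}+1,\qquad \nu\phi(\nu)\text{ is nondecreasing}.\tag{5}$$
The bounds follow by comparison with an integral. The last claim follows from $\phi(\nu)=n-\nu n(n-1)/2$ on $[1/n,1/(n-1)]$.

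The *depth* $\kappa_i$ of client $i$ is the least integer $k\ge0$ with $c_ib^k\ge1$. It is nondecreasing in $i$. Fix an integer $B\ge1+\sum_{j\ge0}\exp(-b^j)$.

**Problem 2.** For a client set $I$, let $\mathrm{LB}(I)$ be the minimum of $\sum_{i\in I}w_i\phi(\nu_i)$ subject to
$$1/N\le\nu_i\le1,\qquad \sum_{i\in I:\ \kappa_i\le\ell}\nu_i\le\ell+B\quad(\ell\ge0).$$

Only $N$ terms of $\phi$ and at most $N$ values of $\ell$ matter. Thus Problem 2 is a linear program of size $O(N^2)$. Let $\nu$ solve it for the set of all clients, and define
$$\Omega=\sum_iw_i/\nu_i,\qquad \omega_i=w_i/(\nu_i\Omega).$$
We call $\omega_i$ the *share* of client $i$. The shares sum to one.

The *safety rule* uses each of the following options with probability $1/2$:

- Serve one client, drawn according to $\omega$, at level 1.
- Select each client $i$ independently with probability $\nu_i/(4B)$, and use the levels $s_k=(1-1/b)b^{-2(k-1)}$.

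For the analysis, fix an optimal policy. Choose a sequence of horizons along which every client's expected average age and delivery rate converge, to $J_i$ and $\mu_i$ respectively. Then $\sum_iw_iJ_i\le J^*$.

**Lemma 1.** *For every $I$, $\mathrm{LB}(I)\le\sum_{i\in I}w_iJ_i$. Also $J_i\ge1/(2\mu_i)$ and $\Omega\le2J^*$. The safety rule delivers to client $i$ with probability at least $\gamma\max\{\nu_i,\omega_i\}$, where*
$$\gamma=\frac1{16B}\exp\Big(-\frac{Cb^2}{b-1}\Big).$$

*Proof.* See Appendix D.

### B. Step 2: Partition of the Clients

Put $\eta=(\epsilon^2\gamma/3)^2$. For an integer $M\ge1$, choose the following constants in order.

1. Let $F=\lceil M/(\epsilon\gamma\eta)\rceil$ and $\zeta=\epsilon e^{-C}/(2F^2)$.
2. Choose $s_0\in(0,1)$ with $\sum_{k\ge1}\exp(-b^{-M}/\min\{s_0,b^{1-k}\})\le\zeta$. This is possible by dominated convergence.
3. Let $K_0=1+\lfloor\log_b(1/s_0)\rfloor$, and choose $\delta>0$ with $(e^{3\delta}-1)C/s_0\le\zeta/K_0$.
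4. Let $G=\lceil M+2+\delta^{-1}\ln(Cb^M)\rceil$, $\sigma=\epsilon e^{-C}/(2G)$ and $W=36GK_0^2F/(\sigma\epsilon^3)$.
5. Choose $s_*\in(0,s_0e^{-2\delta}]$ with $s_*b^{K_0}/(b^\epsilon-1)\le1-e^{-\delta}$.
6. Choose an integer $M'>M$ with
$$M'\ge\frac W\eta,\qquad \epsilon M'\ge2(M+B),\qquad \frac1{\epsilon^2M'}+\frac{b^{1-\epsilon M'}}{s_*}\le\eta.\tag{6}$$

The *band* of $M$ consists of the clients with $M<\kappa_i\le M'$ or $1/M'\le\omega_i<1/M$. Starting at $M=1$ and iterating $M\mapsto M'$, form $\lceil2/\eta\rceil$ bands. Each client lies in at most two of them, so some band has total share at most $\eta$. Fix this band and its constants. They are bounded in terms of $R$, $C$ and $\epsilon$ alone.

The clients outside the band form three classes:

| Class | Definition |
|---|---|
| Heavy, $\mathcal H$ | $\kappa_i\le M$ and $\omega_i\ge1/M$ |
| Light, $\mathcal L$ | $\kappa_i\le M$ and $\omega_i<1/M'$ |
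| Deep, $\mathcal D$ | $\kappa_i>M'$ |

There are at most $M$ heavy clients. Group the light clients by the interval $[e^{j\delta},e^{(j+1)\delta})$ containing $c_i$, and cut each group at the indices of the heavy clients. This gives at most $G$ *cells*. Cells and heavy clients are linearly ordered by index. For a cell $g$, put
$$\bar c_g=\max_{i\in g}c_i,\qquad \Lambda_g=\sum_{i\in g}\sqrt{w_i}.$$

### C. Step 3: Optimization Over One Frame

A *reduced action* has at most $K_0$ positions. They are labelled, in index order, by heavy clients (each at most once) or by cells (with repetition allowed). Its levels are nonincreasing integer powers of $e^{-\delta}$ in $[s_0e^{-2\delta},1]$, and satisfy $\sum_kb^{k-1}s_k\le e^{-\delta}$. A heavy position succeeds according to (1). A position of cell $g$ at level $s$ has *nominal* success probability $e^{-\bar c_g/s}$.

Divide time into frames of $F$ slots. A *plan* chooses a reduced action in each slot of a frame, as a function of the earlier heavy outcomes in that frame. The number of plans is bounded independently of $N$. For a distribution $\xi$ on plans, define:

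- $A_i(\xi)$, the expected average age of heavy client $i$ over the frame, starting from age 1;
- $\theta_g(\xi)$, the expected number of nominal successes of cell $g$ per slot.

**Problem 3.** Put $\Theta_g=\theta_g(\xi)+y_g$. Minimize
$$\Phi(\xi,y)=\sum_{i\in\mathcal H}w_iA_i(\xi)+\sum_g\frac{\Lambda_g^2}{2\Theta_g}$$
over distributions $\xi$ and vectors $y$ with $y_g\ge\sigma$ and $\sum_gy_g\le\epsilon e^{-C}$.

**Lemma 2.** *The optimal value of Problem 3 is at most $(1-\epsilon)^{-1}\sum_{i\in\mathcal H\cup\mathcal L}w_iJ_i$.*

*Proof.* See Appendix E.

Changing $(\xi,y)$ by $\delta'$ in $\ell_1$ norm changes $A_i\ge1$ by at most $F\delta'$, and $\Theta_g\ge\sigma$ by at most $K_0\delta'$. Searching a net of bounded size therefore solves Problem 3 within a factor $1+\epsilon$.

**Algorithm 1**

*Preparation.* Compute such a solution $(\xi,y)$, and a solution $\nu^{\mathcal D}$ of Problem 2 for $I=\mathcal D$. Give the light and deep clients independent clocks, with rates
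$$\lambda_i=(1-3\epsilon)\Theta_g\sqrt{w_i}/\Lambda_g\quad(i\in g),\qquad \lambda_i=(1-4\epsilon)\nu_i^{\mathcal D}\quad(i\in\mathcal D).$$
A light client becomes *waiting* at the start of a slot in which its clock ticks. It stops waiting upon a delivery in a main or relief slot, as defined below. Initially nobody is waiting.

*Operation.* Draw an independent plan from $\xi$ for each frame. Give each slot an independent type.

1. **Main slot, with probability $1-2\epsilon$.** Play the plan's reduced action. Fill each cell's positions with distinct waiting clients of that cell, in index order, and delete positions that cannot be filled. Append the deep clients whose clocks tick, in index order. The $j$th of them gets level $s_*b^{-(1+\epsilon)j}$.
2. **Safety slot, with probability $\epsilon$.** Use the safety rule.
3. **Relief slot, with probability $\epsilon$.** Choose cell $g$ with probability $y_ge^C/\epsilon$, and serve one of its waiting clients at level 1. Stay idle if no cell or no client is available.

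In safety and relief slots, advance the plan with simulated heavy outcomes, drawn with the probabilities of its reduced action.

All actions satisfy (2). In a main slot, the reduced action uses budget at most $e^{-\delta}$. By the choice of $s_*$, the deep layers have lower levels and use at most $1-e^{-\delta}$.

**Lemma 3.** *At every time, the expected number of waiting clients is at most $W$.*

*Proof.* See Appendix F.

Appendix G derives Theorem 4 from these lemmas.

## V. Conclusions

For continuous power and regular grids, mean delivery times under $\pi^*$ are monotone in age for any number of clients. On a regular grid, the success probabilities are also monotone at high SNR. In general, this stronger property can fail with three clients. With continuous power, fixed rate and fixed coverage, the long-run optimum can nevertheless be approximated to any fixed accuracy in polynomial time.

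These results have limits. For $N=2$, Theorem 2 covers only high SNR, whereas [1] states its result for every SNR; we neither prove nor refute that wider two-client statement. The constants in Theorem 4 are far too large for practical use, and we do not remove their dependence on $R$ and $C$.

## Appendix A: Proof of Theorem 1

*(a)* Let $U_\beta$ be the optimal $\beta$-discounted cost. It is finite. It is also nondecreasing, since a system with smaller ages can copy the actions of one with larger ages.

Repeat the fixed all-client action until all its packets succeed together. This reaches $\mathbf 1$ at expected cost at most
$$\sum_{t\ge0}(1-p_0)^t(w\cdot\Delta+t)\le p_0^{-2}\,w\cdot\Delta.$$
Hence $h_\beta=U_\beta-U_\beta(\mathbf 1)$ lies between $0$ and $p_0^{-2}w\cdot\Delta$. The discounted optimality equation is
$$(1-\beta)U_\beta(\mathbf 1)+h_\beta(\Delta)=w\cdot\Delta+\beta\min_a\mathbb E_ah_\beta(\Delta^+).$$
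At $\Delta=\mathbf 1$, it shows that $(1-\beta)U_\beta(\mathbf 1)$ is bounded.

Take a sequence $\beta\uparrow1$ along which this number converges to $g$ and $h_\beta$ converges pointwise to $h$. Each state has finitely many successors, so (3) holds with $g$ in place of $J^*$. The minimum is attained by compactness.

For a nonnegative sequence, the upper Abel limit is at most the upper Cesàro limit. Thus $g\le J(\pi)$ for every $\pi$. Summing (3) along $\pi^*$ and using $h\ge0$ gives $J(\pi^*)\le g$. Therefore $g=J^*$.

*(b)* Run $\pi^*$ from $\Delta$. Run a second system from $\Delta'$ with the same actions and outcomes. These actions attain the minimum in (3) in the first system, and are feasible in the second. Let $\Delta^{(n)}$ and $\Delta'^{(n)}$ be the states after $n$ slots. Subtracting the two summed relations gives
$$h(\Delta')-h(\Delta)\le\sum_iw_i(\Delta_i'-\Delta_i)\,\mathbb E\min\{D_i,n\}+\mathbb E\big[h(\Delta'^{(n)})-h(\Delta^{(n)})\big].\tag{7}$$
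If $\Delta'\le\Delta$, the last term is nonpositive. Letting $n\to\infty$,
$$h(\Delta)-h(\Delta')\ge\sum_{i:\,\Delta_i>\Delta'_i}w_i(\Delta_i-\Delta_i')T_i(\Delta).\tag{8}$$
This proves the left inequality in (4).

Next take $\Delta'=\mathbf 1$, and let $k$ be an oldest client. If $\Delta_k\ge2$, then (8) and part (a) give $T_k(\Delta)\le2/(p_0^2\min_jw_j)$.

To bound $T_i$, wait one slot. While $i$ remains undelivered, repeatedly pick a currently oldest client and wait for its delivery. A client delivered in such a stage stays younger than $i$ until $i$ is delivered. There are therefore at most $N$ stages, and $T_i\le\Gamma$.

Finally, take $\Delta'=\Delta+ze_i$ in (7). The last term is at most $O(n)\Pr(D_i>n)$. This tends to zero because $\mathbb ED_i<\infty$, which proves the right inequality in (4). ∎

## Appendix B: Proof of Theorem 2

In this proof, implied constants depend on neither $\rho$ nor the state. Since $p_0\to1$ as $\rho\to\infty$, we have $\Gamma=O(1)$.

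There are finitely many levels, and they do not depend on $\rho$. By (1), every served client has $f_i=O(1/\rho)$. Moreover, a strict increase of its level lowers $f_i$ by at least a positive constant times $1/\rho$.

Fix a state $\Delta$, and let $\Delta_*=\max_l\Delta_l$. Write $H(f)=\mathbb Eh(\Delta^+)$, viewed as a multilinear function of $f\in[0,1]^N$. Theorem 1(b) gives
$$w_l\Delta_l\le\partial H/\partial f_l\le\Gamma w_l\Delta_l.\tag{9}$$
Let $f$ be the outage vector chosen by $\pi^*$.

*Unserved clients are young.* We have $H(0)=0$ and $H(f)\ge\sum_lw_l\Delta_lf_l$. The all-client action has $H=O(\Delta_*/\rho)$. Hence
$$\Delta_j=O(\Delta_*/\rho)\quad\text{for every unserved }j.\tag{10}$$
In particular, every oldest client is served when $\rho$ is large.

*Served clients are not too young.* Suppose $i$ is served and is not oldest. By regularity, we can remove $i$ and raise the levels of all other served clients. By (9), the removal increases $H$ by at most $\Gamma w_i\Delta_i$. The higher levels decrease it by at least a constant times $\Delta_*/\rho$. Optimality therefore implies
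$$\Delta_*/\rho=O(\Delta_i).\tag{11}$$
This also holds trivially when $i$ is oldest.

*A failed client is usually served again.* Suppose $i$ is served and fails. With conditional probability $1-O(1/\rho)$, all other served clients succeed. By (10) and (11), all ages in the next state are then $O(\Delta_i)$, and client $i$ has age $\Delta_i+1$. Applying (10) in that state shows that $i$ is served there for large $\rho$. Thus $T_i(\Delta^+)\le1+O(\Gamma/\rho)$. For all other outcomes, $T_i(\Delta^+)\le\Gamma$. Consequently,
$$T_i(\Delta)=1+f_i\,\mathbb E[T_i(\Delta^+)\mid i\text{ fails}]\le1+f_i\,(1+O(1/\rho)).$$

Let $f_i'$ be the outage probability chosen at $\Delta+ze_i$. Since $T_i(\Delta+ze_i)\ge1+f_i'$, inequality (4) gives
$$f_i'\le f_i+O(\rho^{-2}).$$
Lowering the level of $i$, or dropping $i$, would increase its outage probability by at least a constant times $1/\rho$. Hence $f_i'\le f_i$ for large $\rho$. If $i$ is unserved at $\Delta$, this inequality is trivial. ∎

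## Appendix C: Proof of Theorem 3

*1) Reduction to first deliveries.* For positive numbers $z_i$ and $S\subseteq\{1,2,3\}$, let
$$V_S=\min_\pi\mathbb E\sum_{i\in S}z_iD_i.$$
This is a finite-state shortest-path problem. With $\mathcal F$ denoting the set of clients not delivered in a slot,
$$V_S=\sum_{i\in S}z_i+\min_a\mathbb E_aV_{S\cap\mathcal F}.\tag{12}$$
A minimizing stationary policy is optimal, and its completion time has a geometric tail. The definition shows that $V$ is superadditive over disjoint sets.

Let $v$ be a positive integer vector, and take $z_i=w_iv_i$. Let $v_S$ agree with $v$ on $S$ and vanish elsewhere. Then
$$nV_S\le h(\mathbf 1+nv_S)\le nV_S+O(1)\qquad(n\to\infty).\tag{13}$$
The lower bound follows from (8). For the upper bound, follow the optimal policy for $V_S$, then repeat the all-client action until a joint success. The expected total cost is $nV_S+O(1)$. Summing (3) along this path bounds $h$ by that cost. The remainder vanishes by the geometric tail and the linear growth of $h$.

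From state $nv$, the next state is $\mathbf 1+nv_{\mathcal F}$. By (13) and compactness, the success vectors chosen by $\pi^*$ at $nv$ approach the set of minimizers of
$$Q(a)=\mathbb E_aV_{\mathcal F}.$$
Scaling $z$ does not change this set. We first analyze it for continuous power.

*2) The instance.* Let $\alpha>0$ be small, and set
$$b=\alpha^{-2},\qquad(c_1,c_2,c_3)=(\alpha,\alpha^3,\alpha^4),\qquad z=(z_1,\ \alpha^{-1},\ uc_3).$$
Here $z_1\in[1/2,2]$ and $u\in\{1.4,1.5\}$. All estimates below are uniform as $\alpha\to0$. We have $V_i=z_ie^{c_i}$, and we claim that
$$V_{12}-V_1=(1+o(1))z_2,\qquad V_{S\cup\{3\}}-V_S=O(z_3),\qquad V_{13}-V_1=(2+o(1))z_3.\tag{14}$$

Serving client 2 until success and then client 1 gives $V_{12}\le V_2+O(1)$. With superadditivity, this proves the first estimate. Since $z_2\mathbb ED_2\ge V_2$, it also shows that $\mathbb ED_1$ and $\mathbb ED_2$ are $O(1)$ under the optimal policy for $V_{12}$. Serving client 3 after the optimal policy for $S$ has finished now proves the second estimate.

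For the third estimate, serving client 1 and then client 3 gives the upper bound. Conversely, (12) and superadditivity imply, for some action,
$$V_{13}-V_1\ge z_3+f_3z_3+\big(f_1-(1-e^{-\alpha})\big)V_1 .$$
If client 3 is unserved or has level at most $\sqrt\alpha\,c_3$, then $f_3=1-o(1)$. Otherwise, client 1 is unserved or has level at most $1-\alpha^{5/2}$. The last term is then at least $(1/2-o(1))\alpha^{7/2}$, which exceeds $z_3$. This proves (14).

*3) Two classes of actions.* Write $Q=Q_0+f_3E$, where
$$Q_0=\mathbb EV_{\mathcal F\setminus\{3\}}=(1+o(1))(z_1f_1+z_2f_2),\qquad E=\mathbb E\big[V_{\mathcal F\cup\{3\}}-V_{\mathcal F\setminus\{3\}}\big]=O(z_3).$$
Class I consists of the actions that do not serve client 1. Class II consists of those that do. Let $m_{\rm I},m_{\rm II}$ be the infima of $Q$ over the two classes, and let $m_{\rm I}^0,m_{\rm II}^0$ be the infima of $Q_0$.

Serving client 2 alone gives $m_{\rm I}^0=z_1+o(1)$. In class II, client 2 is unserved or has level at most $1/b$, so $z_2f_2\ge1-o(1)$. The levels $\sqrt\alpha$ and $(1-\sqrt\alpha)/b$ for clients 1 and 2 then show that $m_{\rm II}^0=1+o(1)$.

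To minimize $Q$ in a class, we need only consider actions whose $Q_0$ is within $O(z_3)$ of the class infimum. These have $f_2=O(\alpha)$, and in class II also $f_1=o(1)$. Hence $E=(2+o(1))z_3$ in class I, and $E=(1+o(1))z_3$ in class II. Write the level of client 3 as $xc_3$, with $x=0$ and $e^{-1/x}=0$ if it is unserved.

In class I, it is best to give client 2 the level $1-bxc_3$. Since $z_2c_2b=1$,
$$Q_0-m_{\rm I}^0=(1+o(1))\frac{xc_3}{1-bxc_3}.$$
Thus $x=O(1)$, and
$$Q=m_{\rm I}^0+c_3\big[x+2u(1-e^{-1/x})+o(1)\big].\tag{15}$$

In class II, a third layer uses budget $b^2xc_3=x$. Delete it and divide the other levels by $1-x$. The exponent $c_2/s_2\ge\alpha$ falls by at least $\alpha x$, which lowers $Q$ by at least $(1-o(1))x$. Losing client 3 raises $Q$ by at most $e^{-1/x}O(z_3)\le xO(z_3)$. So client 3 is not served, and $m_{\rm II}=m_{\rm II}^0+c_3(u+o(1))$.

*4) The switch.* Put $\psi(u)=\min_{x\ge0}\{x+2u(1-e^{-1/x})\}$. We have shown that
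$$m_{\rm I}-m_{\rm II}=m_{\rm I}^0-m_{\rm II}^0+c_3\big[\psi(u)-u+o(1)\big].$$
A minimizer $x_1$ for $u=1.5$ is either zero or satisfies $x_1^2e^{1/x_1}=3$. The function $x^2e^{1/x}$ exceeds $4$ for $x\ge1/\ln2$, so $e^{-1/x_1}<1/2$. Therefore
$$\psi(1.5)-\psi(1.4)\ge0.2\,(1-e^{-1/x_1})>0.1 .$$
Choose $\chi$ with $\psi(1.4)-1.4<\chi<\psi(1.5)-1.5$.

The difference $m_{\rm I}^0-m_{\rm II}^0=z_1-1+o(1)$ is continuous in $z_1$ and independent of $u$. For small $\alpha$, choose $z_1$ so that it equals $-c_3\chi$. Then every minimizer of $Q$ lies in class I when $u=1.4$, and in class II when $u=1.5$.

For $u=1.5$, every minimizer therefore has $q_3=0$. For $u=1.4$, comparison with $x=1$ in (15) gives
$$2.8e^{-1/x}-x\ge2.8/e-1-o(1)>0.$$
The function $xe^{1/x}$ decreases on $(0,1]$ and exceeds $2.8$ at $x=3/4$. Hence $x>3/4$, and $q_3>e^{-4/3}>1/4$.

Fix such an $\alpha$, and take $w$ proportional to $(z_1,\alpha^{-1},c_3/10)$. Step 1, with $v=(1,1,14)$ and $v=(1,1,15)$, proves the theorem for continuous power.

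*5) Grids.* Rounding powers down shows that the success vectors of the $L$-grid become dense as $L\to\infty$. The grid value of each $V_S$ is at least the continuous value. Rounding an optimal stationary policy shows that it converges to that value. The grid minimizers of $Q$ therefore approach the continuous minimizers. Applying Step 1 to any fixed, sufficiently fine grid completes the proof. ∎

## Appendix D: Proof of Lemma 1

By (2), $s_k\le b^{1-k}$. A client of depth at most $\ell$ in layer $k$ therefore succeeds with probability at most $\exp(-b^{k-1-\ell})$. Summing over the layers gives
$$\sum_{i:\,\kappa_i\le\ell}\mu_i\le\ell+B-1.$$
Thus the numbers $\max\{\mu_i,1/N\}$ are feasible for Problem 2.

If client $i$ has $n$ deliveries in $T$ slots, its age is at most $j$ in no more than $j(n+1)$ of those slots. Its expected average age is therefore at least $\phi((\mathbb En+1)/T)$. Fatou's lemma gives $J_i\ge\phi(\mu_i)$, and in particular $\mu_i>0$. Together with (5) and the monotonicity of $\phi$, this proves the three stated inequalities.

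The first safety option contributes a delivery probability of at least $\omega_ie^{-C}/2\ge\gamma\omega_i$. The levels of the second option satisfy (2). Under that option, the number of selected clients preceding $i$ is independent of the selection of $i$, and has mean at most $(\kappa_i+B)/(4B)$. By Markov's inequality, it is at least $(\kappa_i+1)/2$ with probability at most $1/2$.

Otherwise this number is at most $\kappa_i/2$. Client $i$, if selected, then has level at least $(1-1/b)b^{-\kappa_i}$. Since $c_ib^{\kappa_i}\le Cb$, it succeeds with probability at least $\exp(-Cb^2/(b-1))$. Multiplying the probabilities gives $\gamma\nu_i$. ∎

## Appendix E: Proof of Lemma 2

Convert any action into a reduced action as follows:

1. Delete the clients outside $\mathcal H\cup\mathcal L$.
2. Delete the layers whose level is below $s_0$.
3. Replace each light client by its cell, and each level $s$ by the largest integer power of $e^{-\delta}$ not exceeding $se^{-\delta}$.

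Heavy and light clients have $c_i\ge b^{-M}$, so the second step loses total success probability at most $\zeta$. At most $K_0$ layers remain. The third step multiplies each exponent $c_i/s\le C/s_0$ by at most $e^{3\delta}$. It therefore multiplies each success probability by a factor in $[1-\zeta/K_0,1]$.

Fix a frame, and define a randomized plan. It samples a history of the optimal policy up to that frame and continues to simulate the policy. In each slot it plays the reduced version of the simulated action. Simulated outcomes of non-heavy clients are drawn privately.

For a heavy client, let $q\ge q'$ be the original and reduced success probabilities. A success under the reduced action is copied to the simulation. A failure becomes a simulated success with probability $(q-q')/(1-q')$.

The simulation has exactly the law of the optimal policy. Fixing the private randomness gives a plan, so this construction defines a distribution on plans.

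The two sequences of heavy outcomes disagree somewhere in the frame with probability at most $2F\zeta$. If they agree, the plan's ages are at most the simulated ages. In every case the plan's ages are at most $F$. Hence $A_i$ exceeds the optimal policy's expected average age in this frame by at most $2F^2\zeta\le\epsilon$.

Let $y_g$ be $\sigma$ plus the expected success probability per slot that cell $g$ loses in the second conversion step. Then $\sum_gy_g\le G\sigma+\zeta\le\epsilon e^{-C}$. Moreover, $\Theta_g$ is at least $1-\epsilon$ times the optimal policy's delivery rate to cell $g$ in this frame.

Average $(\xi,y)$ over the complete frames within each chosen horizon, and pass to a convergent subsequence. Since $A_i$ and $\Theta_g$ are linear, the limit satisfies
$$A_i\le J_i+\epsilon\le(1+\epsilon)J_i,\qquad \Theta_g\ge(1-\epsilon)\sum_{i\in g}\mu_i .$$
Finally, the Cauchy–Schwarz inequality and Lemma 1 give
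$$\frac{\Lambda_g^2}{2\sum_{i\in g}\mu_i}\le\sum_{i\in g}\frac{w_i}{2\mu_i}\le\sum_{i\in g}w_iJ_i .$$
Summing these bounds proves the lemma. ∎

## Appendix F: Proof of Lemma 3

Fix a cell $g$. Realize the outcome of each position by an independent uniform variable, so that a nominal success implies a delivery whenever the position is filled. Give a relief position the nominal success probability $e^{-C}$.

Let $Z_n$ count the nominal successes of $g$ in the main and relief slots of frame $n$, including those of unfilled positions. Plans react only to heavy outcomes. Hence the $Z_n$ are i.i.d. and independent of the clocks, with
$$0\le Z_n\le K_0F,\qquad \mathbb EZ_n\ge(1-2\epsilon)F\Theta_g .$$

Let $X_n$ be the number of waiting clients of $g$ just before frame $n$. Let $Y_n$ count the ticks of the cell's clocks in that frame. If $X_n\ge K_0F$, every position of $g$ in the frame is filled. Therefore
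$$X_{n+1}\le\max\{X_n-Z_n,K_0F\}+Y_n.$$
Induction from $X_1=0$ gives
$$X_{n+1}\le2K_0F+\max_{1\le m\le n}\sum_{l=m}^n(Y_l-Z_l).\tag{16}$$

Put $u=\epsilon/(4K_0F)$. Over $r$ consecutive frames, each clock's tick count is a constant plus a Bernoulli variable. These counts are independent, with total mean at most $(1-3\epsilon)rF\Theta_g$. Since $e^u-1\le(1+\epsilon/4)u$,
$$\mathbb Ee^{u\sum Y_l}\le\exp\big((1+\epsilon/4)(1-3\epsilon)\,urF\Theta_g\big).$$
Since $e^{-x}\le1-(1-\epsilon/4)x$ for $0\le x\le\epsilon/4$,
$$\mathbb Ee^{-u\sum Z_l}\le\exp\big(-(1-\epsilon/4)(1-2\epsilon)\,urF\Theta_g\big).$$
The product is at most $e^{-urF\sigma\epsilon/2}$. Using $x\le e^{ux}/u$ in (16),
$$\mathbb EX_n\le2K_0F+\frac1u\sum_{r\ge1}e^{-urF\sigma\epsilon/2}\le2K_0F+\frac{32K_0^2F}{\sigma\epsilon^3}.$$
During frame $n$, at most $X_n+Y_n$ clients of $g$ are waiting, and $\mathbb EY_n\le2K_0F$. Summing over at most $G$ cells gives the bound $W$. ∎

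## Appendix G: Proof of Theorem 4

We need two estimates.

*Missed deliveries.* Start two age processes at 1. Suppose that, conditionally on the first process, the second misses each of its resets independently with probability $p$. Then, over any finite horizon, the expected sum of the second process is at most $(1+p)/(1-p)$ times that of the first.

To see this, let the resets cut the horizon into stretches of lengths $x_0,x_1,\dots$. The first process has sum at least $\sum_nx_n^2/2$. The conditional expected excess of the second is
$$\sum_{k\ge1}p^k\sum_{n\ge k}x_nx_{n-k}\le\frac p{1-p}\sum_nx_n^2 .$$
We use this with $p=2\epsilon$, and write $\varrho=(1+2\epsilon)/(1-2\epsilon)$.

*Exceptional events.* Safety deliveries to client $i$ occur independently across slots, with probability at least $\epsilon\gamma\max\{\nu_i,\omega_i\}$. Hence $\mathbb E\Delta_i(t)^2\le2/(\epsilon\gamma\nu_i)^2$. For arbitrary events $E_i(t)$, two applications of the Cauchy–Schwarz inequality give
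$$\sum_iw_i\mathbb E[\Delta_i(t);E_i(t)]\le\frac{\sqrt2\,\Omega}{\epsilon\gamma}\sum_i\omega_i\sqrt{\Pr(E_i(t))}\le\epsilon J^*\sqrt{\frac1\eta\sum_i\omega_i\Pr(E_i(t))}.\tag{17}$$

We now define $E_i(t)$ for each class, so that the class contributes at most $\eta$ to the frame average of $\sum_i\omega_i\Pr(E_i(t))$. We also bound the cost outside these events.

**Band clients.** Let $E_i(t)$ be the whole sample space. The band has total share at most $\eta$.

**Heavy clients.** Let $E_i(t)$ be the event that $i$ has had no safety delivery in the current frame before $t$. Its probability, averaged over the frame, is at most $1/(F\epsilon\gamma\omega_i)$. The class therefore contributes at most $M/(F\epsilon\gamma)\le\eta$.

Outside $E_i(t)$, the true age is at most the age that restarts at 1 with the frame and counts only main-slot deliveries. The plan's heavy outcomes, real or simulated, are independent of the slot types. By the missed-delivery estimate, the average cost outside these events is at most
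$$\varrho\sum_{i\in\mathcal H}w_iA_i(\xi).$$

**Light clients.** Let $E_i(t)$ be the event that $i$ is waiting at the end of slot $t-1$. By Lemma 3 and (6), the class contributes at most $W/M'\le\eta$.

Outside $E_i(t)$, the client's age is at most the age of its clock. By (5), the corresponding cost is at most
$$\sum_{i\in\mathcal L}w_i\phi(\lambda_i)\le\frac1{1-3\epsilon}\sum_g\frac{\Lambda_g^2}{2\Theta_g}+\sum_{i\in\mathcal L}w_i .$$
The last sum equals $\Omega\sum_{i\in\mathcal L}\omega_i\nu_i$, which is at most $2J^*(M+B)/M'\le\epsilon J^*$.

**Deep clients.** Let $E_i(t)$ be the event that $i$ has had a main-slot tick before $t$, and that the transmission at the last such tick failed. Condition on the clock of $i$ and on the slot types. This determines the slot in question.

In that slot, the rank of $i$ among the appended clients is one plus a sum of independent Bernoulli variables. Its mean is at most
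$$1+(1-4\epsilon)(\kappa_i+B)\le(1-3\epsilon)\kappa_i,$$
and its variance is at most $\kappa_i$. By Chebyshev's inequality, the rank exceeds $(1-2\epsilon)\kappa_i$ with probability at most $1/(\epsilon^2\kappa_i)$. Otherwise, since $c_i<b^{1-\kappa_i}$, the outage probability is at most
$$b^{1-\kappa_i+(1+\epsilon)(1-2\epsilon)\kappa_i}/s_*\le b^{1-\epsilon\kappa_i}/s_*.$$
Thus $\Pr(E_i(t))\le\eta$ by (6).

Outside $E_i(t)$, the true age is at most the age obtained by treating every main-slot tick as a delivery. By the missed-delivery estimate and (5), the corresponding average cost is at most
$$\varrho\sum_{i\in\mathcal D}w_i\phi(\lambda_i)\le\frac{\varrho}{1-4\epsilon}\,\mathrm{LB}(\mathcal D).$$

**Total cost.** By (17) and the concavity of the square root, all exceptional events together cost at most $2\epsilon J^*$ on average. Therefore
$$J(\pi)\le\frac{\varrho}{1-4\epsilon}\big(\Phi(\xi,y)+\mathrm{LB}(\mathcal D)\big)+3\epsilon J^*.$$
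The sets $\mathcal H\cup\mathcal L$ and $\mathcal D$ are disjoint. Lemmas 1 and 2 thus give
$$\Phi(\xi,y)+\mathrm{LB}(\mathcal D)\le\frac{1+\epsilon}{1-\epsilon}J^*,$$
and so $J(\pi)\le(1+O(\epsilon))J^*$.

The preparation solves Problem 2 twice, scans the clients a bounded number of times, and searches a net of bounded size. Each slot requires a bounded number of scans. This proves the complexity claims. ∎
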